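# A Geometric Expansion for the Distribution of the Maximal Deviation of a Nearest Neighbor Density Estimate

Claude

*Autonomous unpublished manuscript*

**Summary.** For a positive $C^2$ density in dimension $d\ge2$, we study the extreme probability contents of $k$-nearest-neighbor balls centered in a compact $C^2$ domain or on the flat torus. Their joint law depends on the density only through a volume and a perimeter, up to an error of order $(k/n)^{2/d}$ times logarithms, uniformly in $k\ge2$. On the torus, for $C^3$ densities, $d\ge3$ and $\log^2n\le k\le n^{1-c}$, we find the exact leading error. Confidence bands for densities and hazard rates follow.

## I. Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $R^d$, $d\ge 2$, with law $\mu$ and density $f$. For $2\le k\le n$, let $B_n(x)$ be the smallest closed ball with center $x$ containing $k$ observations. The estimate of Loftsgaarden and Quesenberry (1965) is

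$$f_n(x)=\frac{k/n}{|B_n(x)|},\tag{1.1}$$

where $|\cdot|$ denotes volume. Its random error is carried by

$$U_n(x)=n\,\mu(B_n(x)),\tag{1.2}$$

since $U_n(x)/k$ is the average of $f$ over $B_n(x)$ divided by $f_n(x)$.

On the line, the double exponential limit of $\sup_J|f_n-f|/f$ was found by Mack (1982) for (1.1), and by Liu and Van Ryzin for estimates based on spacings. In their result $f$ enters only through $\mu(J)$, which yields distribution-free confidence bands. On the line this has a finite-sample explanation: the probability integral transformation carries intervals into intervals. For $d\ge2$, a transformation making $f$ uniform generally destroys balls. We ask how nearly distribution-free the maximal deviation is in that case.

A limit theorem is too coarse to answer this. Double exponential limits are known for multivariate kernel estimates (Rosenblatt, 1976; Rio, 1994), but convergence is only logarithmic even on the line (Hall, 1991). For fixed $k$, limits for large nearest neighbor balls are given by Janson (1986) and, with centers at the observations, by Györfi, Henze and Walk (2019) and Chenavier, Henze and Otto (2022). Chan (2009) gives first-order tail asymptotics for moving counts in a homogeneous Poisson process.

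Polynomial accuracy has been reached for kernel estimates by Gaussian approximation (Konakov and Piterbarg, 1984; Chernozhukov, Chetverikov and Kato, 2014). This requires polynomially many observations in each window. Expansions in volume, perimeter and curvature are known for smooth Gaussian fields (Taylor, Takemura and Adler, 2005). The field $U_n$ is not Gaussian, and its Gaussian limit is not differentiable.

We show that an expansion of this kind holds nevertheless. Theorem 1 gives the volume and perimeter terms for positive $C^2$ densities, with a remainder containing no negative power of $k$. Theorem 2 gives the curvature term on the torus, under the further conditions stated in the Summary. It shows that the exponent $2/d$ is then exact and that critical values from the uniform distribution are conservative to leading order. Theorems 3 and 4 give confidence bands.

## II. Main Results

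We work in either of two settings.

**(A)** $J\subset R^d$ is a compact domain with $C^2$ boundary, and $f$ is positive and $C^2$ on the closed $\delta$-neighborhood $J_\delta$ of $J$.

**(B)** The observations lie on the flat torus $J=J_\delta=R^d/Z^d$, and $f$ is positive and $C^2$.

Put

$$V=\mu(J),\qquad S=\int_{\partial J}f^{1-1/d},$$

so that $V=1$ and $S=0$ in (B). Let $\omega$ be the volume of the unit ball and $B(x,\rho)$ the open ball. Write $L=\log n$, $K=k+L$ and

$$\Delta=L\,(K/n)^{2/d}+L^3K/n.\tag{2.1}$$

Constants $c,C$, and those in $O(\cdot)$, may depend on $d,J,\delta$, on bounds for $f$, $1/f$ and the assumed derivatives, and on fixed parameters in the hypotheses. They never depend on $n$, $k$ or the levels $s,t$ in

$$P_f(s,t)=\mathbb P\{s\le U_n(x)\le t\text{ for all }x\in J\},\qquad 0\le s\le k\le t .$$

To define the coefficients, take a Poisson process on $R^d$ with intensity $m/\omega$, which we call the *flat model*. Let $Z^+$ be the set of centers of open unit balls containing at least $k$ points. Let $Z^-$ be the set of centers of closed unit balls containing fewer than $k$ points. For either sign put

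$$\Gamma=Z^\pm\cap B(0,5),\qquad \xi=\frac{1\{Z^\pm\cap B(0,1)\ne\emptyset\}}{|\Gamma+B(0,1)|}\quad(0/0=0),$$

and let $\bar h(\Gamma)$ be half the mean width of $\Gamma$. Define

$$a^\pm(m)=\mathbb E\,\xi,\qquad b^\pm(m)=\mathbb E\,\xi\bar h(\Gamma).\tag{2.2}$$

These depend on $d,k,m$ only. Finally let $\Lambda^+(0)=0$ and

$$\Lambda^\pm(m)=r^{-d}a^\pm(m)V+r^{1-d}b^\pm(m)S,\qquad r=\Big(\frac m{\omega n}\Big)^{1/d}.\tag{2.3}$$

**Theorem 1.** *Assume (A) or (B). For all $2\le k\le n$ and $0\le s\le k\le t$,*

$$\big|P_f(s,t)-\exp\{-\Lambda^+(s)-\Lambda^-(t)\}\big|\le C\Delta .$$

*In particular, in (B), $|P_f-P_1|\le C\Delta$, where $P_1$ refers to the uniform density.*

**Theorem 2.** *Assume (B), $d\ge3$, $f\in C^3$, and $L^2\le k\le n^{1-c}$ for a fixed $c>0$. Put*

$$I(f)=\frac{(d-1)(d-2)}{2d^2(d+2)}\int|\nabla f|^2f^{-1-2/d}.$$

*Then, uniformly in $0\le s\le k\le t$,*

$$P_f=P_1+\Big(\frac k{\omega n}\Big)^{2/d}\Big\{I(f)\,P_1\log\frac1{P_1}+O(L^{-1/3})\Big\}.\tag{2.4}$$

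*Hence, for nonconstant $f$, $\ \sup_{s,t}|P_f-P_1|\sim e^{-1}I(f)\,(k/\omega n)^{2/d}$.*

For confidence bands we allow a multiplicative bias correction, in the spirit of Jones, Linton and Nielsen (1995). Let $\tilde f$ be a function, possibly depending on the data. Suppose that, with probability at least $1-1/n$, we have $\tilde f\ge c$ on $J_\delta$ and $\|\tilde f-f\|_{C^2(J_\delta)}\le\zeta$, where $\zeta\le C$ is nonrandom. Put

$$\hat f_n(x)=\frac{(k/n)\tilde f(x)}{\int_{B_n(x)}\tilde f},\qquad \Delta'=\Delta+\zeta\,(KL)^{1/2}(K/n)^{2/d}.\tag{2.5}$$

The choice $\tilde f\equiv1$ is allowed and gives (1.1).

Let $\hat V$ be the fraction of observations in $J$. Let $\hat S\ge0$ satisfy $|\hat S-S|\le C(L/n)^{2/(d+4)}$ with probability at least $1-1/n$, as a plug-in kernel estimate does. Define $\hat\Lambda^\pm$ by (2.3) with $\hat V,\hat S$. For fixed $0<\alpha<1$, put $\gamma=-\frac12\log(1-\alpha)$ and

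$$\hat s=\inf\{s\le k:\hat\Lambda^+(s)\ge\gamma\},\qquad \hat t=\sup\{t\ge k:\hat\Lambda^-(t)\ge\gamma\},$$

with the value $k$ if the set is empty.

**Theorem 3.** *Assume (A) or (B), let $2\le k\le n$, and let $\tilde f,\hat S$ be as above. Then, uniformly in $0<z<1$,*

$$\mathbb P\Big\{\sup_J\frac{|\hat f_n-f|}f\le z\Big\}=\exp\Big\{-\Lambda^+\Big(\frac k{1+z}\Big)-\Lambda^-\Big(\frac k{1-z}\Big)\Big\}+O(\Delta').\tag{2.6}$$

*Moreover,*

$$\mathbb P\Big\{\frac{\hat s}k\hat f_n\le f\le\frac{\hat t}k\hat f_n\text{ on }J\Big\}=1-\alpha+O\big(\Delta'+(L/n)^{1/2}\big).\tag{2.7}$$

## III. Proofs

The argument has three steps. First, a comparison lemma shows that slightly changing the windows changes an exceedance probability by a small factor, whatever the size of $k$. Second, a Möbius map removes the gradient of $f$ at a given point while preserving balls. Third, the local approximations are added by counting clumps of exceedances.

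Clump counting, with the reciprocal volume used in (2.2), follows Aldous (1989) and Chan (2009). Möbius maps were applied to nearest neighbor balls, for another purpose, by Miller, Teng, Thurston and Vavasis (1997).

We need four known results.

**Proposition 1** (Last and Penrose, 2018, Chaps. 4, 19, 20). *Let $\Pi$ be a Poisson process with finite intensity measure $\nu$.*

(i) *For $F\ge0$, $\ \mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi+\delta_z)\,\nu(dz)$.*

(ii) *If $\nu=(1-\tau)\nu_0+\tau\nu_1$ and $F$ is bounded, then*
$$\frac d{d\tau}\mathbb EF(\Pi)=\int\mathbb E[F(\Pi+\delta_z)-F(\Pi)]\,(\nu_1-\nu_0)(dz).$$

(iii) *An increasing and a decreasing event are nonpositively correlated.*

**Proposition 2** (Barbour, Holst and Janson, 1992, Theorem 1.B). *Let $W=\sum\chi_i$ be a finite sum of indicators. If $W_i$, defined on the same space, has the law of $W-1$ given $\chi_i=1$, then*
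$$|\mathbb P(W=0)-e^{-\mathbb EW}|\le\sum_i\mathbb E\chi_i\;\mathbb E|W-W_i|.$$

**Proposition 3** (Kneser, 1951). *For bounded $Y\subset R^d$, $\ \rho^{-d}|Y+B(0,\rho)|$ is nonincreasing in $\rho>0$.*

**Proposition 4** (Devroye and Lugosi, 2001, Chaps. 2–4). *For $l$ i.i.d. points, let $R_l$ be the largest absolute deviation of a count from its mean over a Vapnik–Chervonenkis class. Then $\mathbb Ee^{\lambda R_l}\le\exp(C\lambda\sqrt l+\lambda^2l/8)$ for $\lambda\ge0$, where $C$ depends only on the dimension of the class.*

We may assume that $\Delta$ is smaller than any fixed constant, so that $n$ is large. Put $\varepsilon=KL/n$. The sign $\pm$ is usually suppressed, and $R$ denotes a sufficiently large constant.

Let $q=q^\pm(m)$ be the probability that $Z^\pm$ meets $B(0,1)$. By (2.2), $a\asymp q$ and $0\le b\le5a$. Hence $\Lambda\asymp nq/m$ for $m\le n$. These quantities are continuous in $m$.

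A grid of mesh $1/K$ and Chernoff's bound give a constant $C_1$ such that $q^\pm(m)\le n^{-20}$ whenever $\pm(k-m)\ge C_1(KL)^{1/2}$. Also $q^+(m)\le Cm^2$, because $k\ge2$. With

$$s_1=\max\{n^{-2},\,k-C_1(KL)^{1/2}\},\qquad t_1=k+C_1(KL)^{1/2},$$

we therefore have

$$\Lambda^+(s)+\Lambda^-(t)\le C/n\qquad(s\le s_1,\ t\ge t_1).\tag{3.1}$$

Call $m$ *admissible* if $\Lambda^\pm(m)\le L$ and $m$ lies in $[s_1,k]$ for the sign $+$, or in $[k,t_1]$ for the sign $-$. Then

$$q\le CLm/n\le C\varepsilon,\qquad r\le C(K/n)^{1/d}.\tag{3.2}$$

All levels in the lemmas are admissible.

### Comparison of two systems of windows

Let $\nu_0,\nu_1$ be measures of mass at most $Cm$ on disjoint spaces. For $y$ in a finite index set, let $A^l_y$ be a set with $\nu_l(A_y^l)=m$, $l=0,1$. The *defect* of a nonempty set $Y$ of indices is

$$D_l(Y)=\nu_l\Big(\bigcup_{Y}A^l_y\Big)-m\quad(\text{sign }+),\qquad D_l(Y)=m-\nu_l\Big(\bigcap_YA_y^l\Big)\quad(\text{sign }-).$$

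Let $\Pi$ be Poisson with intensity $\nu=(1-\tau)\nu_0+\tau\nu_1$, and put $D=(1-\tau)D_0+\tau D_1$. Let $M$ be the maximum (sign $+$) or minimum (sign $-$) of the counts $\Pi(A_y^0\cup A_y^1)$, and let $Y_M$ be the set of indices attaining it. Let $\mathcal B$ be $\{M\ge k\}$ or $\{M<k\}$ respectively, and write $p(\tau)=\mathbb P(\mathcal B)$.

**Lemma 1.** (a) *$p'(\tau)=\mathbb E[D_1(Y_M)-D_0(Y_M);\,M=k-1]$. In particular, $D_1\le D_0$ implies $p(1)\le p(0)$.*

(b) *Let $0\le w(\Pi)\le1$. Suppose that adding a point multiplies $w$ by a factor between $1$ and $e^\lambda$, where $0\le\pm\lambda\le C(L/K)^{1/2}$. Then*
$$\mathbb E[wD(Y_M);\,M=k-1]\le CL\,\mathbb E[w;\mathcal B]+n^{-20}.$$

(c) *If $|D_1-D_0|\le h\min(D_0,D_1)$ and $hL\le C$, then $|p(1)-p(0)|\le ChL\,p(0)+Cn^{-20}$.*

The monotonicity in (a) is a Slepian inequality of the type given by Brown and Rinott (1988). Part (b) is what removes the dependence on $k$.

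*Proof.* Adding a point raises $M$ by $0$ or $1$. The points which raise it form a set of $\nu_l$-measure $m\pm D_l(Y_M)$. Thus (a) follows from Proposition 1(ii).

For (b), put $w_i=\mathbb E[w;M=i]$ and

$$\phi_i=\int\mathbb E\big[w(\Pi+\delta_z);\,M(\Pi)=i-1,\ M(\Pi+\delta_z)=i\big]\,\nu(dz).$$

By Proposition 1(i), $\phi_i=\mathbb E[wN;M=i]$, where $N$ is the number of points whose removal lowers $M$. We have $N\le M$ for a maximum and $N\ge M$ for a minimum. Hence

$$\begin{aligned}mw_{i-1}\le\mathbb E[w(m+D(Y_M));M=i-1]&\le\phi_i\le iw_i&&(\text{sign }+),\\ iw_i&\le\phi_i\le mw_{i-1}&&(\text{sign }-).\end{aligned}\tag{3.3}$$

Let $C_2$ be a large constant. If $k\le C_2L$, then (b) follows from (3.3) with $i=k$ for the sign $+$, and from $D\le m\le CL$ for the sign $-$.

Suppose $k>C_2L$ and put $j=k-1$. Write $|\Pi|$ and $|\nu|$ for total masses. Proposition 1(i) gives

$$\mathbb E[(|\Pi|-|\nu|)w;M=j]=\phi_j-\mathbb E[w(m\pm D(Y_M));M=j]+O(|\lambda||\nu|w_j).$$

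The last term comes from added points which leave $M$ unchanged. By the Poisson tail bound, the left side is at most $C(kL)^{1/2}w_j+n^{-20}$ in absolute value. Since $\pm(\phi_j-jw_j)\le0$ and $|m-j|\le C(kL)^{1/2}$, we obtain

$$\mathbb E[wD(Y_M);M=j]\le C(kL)^{1/2}w_j+n^{-20}.$$

For $|i-j|\le(k/L)^{1/2}$ we have $i/m=1+O((L/k)^{1/2})$. Iterating (3.3) shows that $w_i\ge cw_j$ for those $i$ in this range which belong to $\mathcal B$. There are at least $c(k/L)^{1/2}$ of them. Thus $w_j\le C(L/k)^{1/2}\mathbb E[w;\mathcal B]$, which proves (b).

Under the hypothesis of (c), parts (a) and (b) with $w=1$ give $|p'|\le h(CLp+n^{-20})$. Apply Gronwall's inequality. ∎

Our exceedance sets are open. The event that one of them meets a compact set is therefore an increasing limit over finite subsets, and we use Lemma 1 for compact index sets in this way.

### Möbius coordinates

For $\beta\in R^d$ let

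$$\Phi_\beta(u)=\frac{u-|u|^2\beta}{1-2\beta\cdot u+|\beta|^2|u|^2}.$$

This is translation by $-\beta$ conjugated by inversion in the unit sphere. Its Jacobian is the denominator raised to the power $-d$. For $|\beta|\rho<1$ it carries $B(0,\rho)$ onto a ball with center $\rho^2\beta/(1-|\beta|^2\rho^2)$.

For $x$ near $J$, put $\varphi=f^{-1/d}$ and

$$T_x(u)=x+r\varphi(x)\,\Phi_{r\nabla\varphi(x)/2}(u),\qquad g_x(u)=r^{-d}f(T_xu)\,|\det T_x'(u)|.$$

Under $T_x^{-1}$, a Poisson process of intensity $nf$ acquires intensity $(m/\omega)g_x$. Let $\Sigma_x=T_xB(0,\rho_x)$, with $\rho_x$ chosen so that $\mu(\Sigma_x)=m/n$. This set is a ball.

**Lemma 2.** *Let $|u|,|v|\le R$ and $g=g_x$.*

(a) *$g(u)=1+O(r^2|u|^2)$ and $\nabla g(u)=O(r^2|u|)$. If $f\in C^3$, then $g(u)=1+r^2u\cdot Hu+O(r^3)$ and $\nabla g(u)=2r^2Hu+O(r^3)$, where $H=H_x$ is symmetric and, with $\ell=\log f$,*
$$\operatorname{tr}H=f^{-2/d}\Big(\frac12\operatorname{tr}\nabla^2\ell+\frac{d-2}{4d}|\nabla\ell|^2\Big).\tag{3.4}$$

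(b) *If $x'=T_xv$, there is an orthogonal matrix $O_v$ such that*
$$T_x^{-1}T_{x'}(u)=v+g(v)^{-1/d}\Phi_\beta(O_vu),\qquad\beta=\tfrac12\nabla(g^{-1/d})(v).$$

(c) *The center of $\Sigma_x$ is $x+O(r^2)$. The center $y(v)$ of $T_x^{-1}\Sigma_{x'}$ is $v+O(r^2)$. If $f\in C^3$, then $y(v)=v-r^2Hv/d+O(r^3)$. Both centers vary continuously.*

*Proof.* Put $\beta_0=\nabla\varphi(x)/2$, so that $\varphi\nabla\ell=-2d\beta_0$. The function $g$ depends on $u$ only through $ru$, and

$$\log g(u)=\ell(T_xu)-\ell(x)-d\log(1-2r\beta_0\cdot u+r^2|\beta_0|^2|u|^2).$$

The linear terms cancel. The coefficient of $r^2$ is

$$\tfrac12\varphi^2\,u\cdot\nabla^2\ell\,u+d|\beta_0|^2|u|^2-2d(\beta_0\cdot u)^2.$$

This proves (a).

A Möbius map fixing $0$ is conjugate under inversion to a similarity. Hence $T_x^{-1}T_{x'}(u)=v+\sigma\Phi_\beta(O_vu)$ for some $\sigma>0$, $\beta$ and $O_v$. This map pulls the density $g$ back to $g_{x'}$, which has value $1$ and gradient $0$ at the origin. Thus $\sigma^dg(v)=1$ and $\sigma\nabla\log g(v)+2d\beta=0$, proving (b).

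Part (c) follows from (a), (b), the formula for the center of $\Phi_\beta B(0,\rho)$, and $\rho_x=1+O(r^2)$. ∎

In the coordinates $T_x$ we use two systems of windows, on two copies of a large ball. The first has Lebesgue measure and windows $B(y,1)$. The second has density $g$ and windows $B(y,\rho(y))$ of $g$-measure $\omega$. Let $d_0,d_1$ be their defects. Multiplying both measures by $m/\omega$ puts us in the setting of Lemma 1.

**Lemma 3.** *Let $Y\subset B(0,R)$ be finite, with diameter $\sigma$.*

(a) *$d_0(Y)\ge c\sigma$ and $|d_1(Y)-d_0(Y)|\le Cr^2\sigma$.*

(b) *Let $f\in C^3$, and let $r\le\eta$ with $\eta$ sufficiently small. There are a bounded symmetric matrix $G=G_x$, with $\operatorname{tr}G=3\operatorname{tr}H/(d+2)$, and a constant $C_3$ such that, for $Y\subset B(0,R\eta)$,*
$$d_0(\Theta_1Y)\le d_1(Y)\le d_0(\Theta_2Y),$$
*where $\Theta_1=I+r^2(G-C_3\eta I)$ and $\Theta_2=I+r^2(G+C_3\eta I)$.*

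*Proof.* The lower bound follows by considering two points of $Y$ at distance $\sigma$. We have $\rho=1+O(r^2)$, and implicit differentiation gives

$$\nabla\rho(y)=-\int_{B(y,\rho)}\nabla g\Big/\int_{\partial B(y,\rho)}g.$$

This is $O(r^2)$, and it is $O(r^2\eta)$ in case (b).

Changing all radii by $O(r^2)$ changes the volume of the union by $O(r^2)$, by Proposition 3. The same holds for the intersection, which is convex with bounded surface area. This proves (a) when $\sigma\ge1/4$.

Let $\sigma<1/4$, fix $y_0\in Y$, and put $\rho_0=\rho(y_0)$. Replacing all radii by $\rho_0$ costs $O(r^2\sigma)$, and $O(r^2\eta\sigma)$ in case (b). In polar coordinates about $y_0$, the union or intersection then has radial function $\rho_0+j(\theta,\rho_0)$. Here $j(\theta,\rho)$ is the maximum or minimum, over $z\in Y-y_0$, of

$$z\cdot\theta+\big(\rho^2-|z|^2+(z\cdot\theta)^2\big)^{1/2}-\rho .$$

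The defect is

$$\Big|\int\!\!\int_0^{j(\theta,\rho_0)}g\big(y_0+(\rho_0+u)\theta\big)(\rho_0+u)^{d-1}\,du\,d\theta\Big|.$$

Now $|j|\le\sigma$ and $j(\theta,\rho_0)-j(\theta,1)=O(r^2\sigma^2)$, while the integrand is $(1+u)^{d-1}(1+O(r^2))$. This proves (a).

In case (b), $\rho_0=1-r^2\operatorname{tr}H/(d(d+2))+O(r^2\eta)$. The integrand is therefore $(1+u)^{d-1}(1+r^2\psi(\theta)+O(r^2\eta))$, where

$$\psi(\theta)=\theta\cdot H\theta-\frac{d-1}{d(d+2)}\operatorname{tr}H.$$

Let $h$ be the support function of $Y-y_0$. Since $|j|=h(\pm\theta)+O(\sigma^2)$ and $\psi$ is even,

$$d_1(Y)-d_0(Y)=r^2\int\psi h\,d\theta+O(r^2\eta\sigma).\tag{3.5}$$

We next vary $d_0$ by a linear map, translating so that $y_0=0$. Let $G$ be bounded and symmetric. The derivative at $u=0$ of the volume of the union or intersection of the balls $B(y+uGy,1)$ is

$$\sum_{y\in Y}\int1\{y+\theta\text{ lies on its boundary}\}\ \theta\cdot Gy\,d\theta.$$

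For the union, a point $y$ maximizing $y\cdot\theta$ always contributes. For the intersection, only a minimizing point can contribute. In both cases the boundary is a radial graph with radius $1+O(\sigma)$ and slope $O(\sigma)$, so its area differs from that of the unit sphere by $O(\sigma)$. The extra or missing contributions are thus $O(\sigma^2)$. For both signs, the derivative of the defect is consequently $\int\theta\cdot G\nabla h\,d\theta+O(\sigma^2)$.

Differentiating the identity

$$\int h(\Theta\theta)\,d\theta=(\det\Theta)^{-1}\int h(\theta)\,|\Theta^{-1}\theta|^{-d-1}d\theta$$

at $\Theta=I$ evaluates this integral. Applying the result along $0\le u\le r^2$, we get

$$d_0((I+r^2G)Y)-d_0(Y)=r^2\int\{(d+1)\theta\cdot G\theta-\operatorname{tr}G\}\,h\,d\theta+O(r^2\sigma^2+r^4\sigma).\tag{3.6}$$

Choose $G$ to be $H/(d+1)$ plus the multiple of $I$ that makes the braces equal to $\psi$. Averaging over $\theta$ gives $\operatorname{tr}G=3\operatorname{tr}H/(d+2)$. Adding $uI$ to $G$ adds $u$ to the braces, and $\int h\,d\theta\ge c\sigma$. Hence (b) follows from (3.5) and (3.6). ∎

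### Counting clumps

For a given point configuration, let $Z_f^+$ be the set of $x$ for which $\Sigma_x$ contains at least $k$ points. Let $Z_f^-$ be the set of $x$ for which the closure of $\Sigma_x$ contains fewer than $k$. Write $p_f(E)$ for the probability that $Z_f$ meets $E$ under a Poisson process of intensity $nf$. Write $p_0(E)$ for the probability that $Z$ meets $E$ in the flat model.

Let $Q$ be the law of $\Gamma$, translated to have circumcenter $0$ and weighted by $\xi$. It has mass $a$ and is invariant under orthogonal maps. Define

$$\bar Q(E)=r^{-d}\int f(x')\,Q\{\Gamma:T_{x'}\Gamma\text{ meets }E\}\,dx'.$$

From now on, $\eta=1$ for Theorem 1 and $\eta=L^{-1/3}$ for Theorem 2. Call a compact set $E\subset B(x,Rr)$ *thick* if it is a union of closed balls of radius $\eta r$. Put $\tilde E=T_x^{-1}E$ and $E^*=y(\tilde E)$.

For thick $E$ we can write $\tilde E=Y+\bar B(0,c\eta)$ for some $Y$. We shall use the following observation.

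> (∗) Move the points of $\tilde E$ continuously by at most $h\le c\eta/4$. Move the points of $\Gamma$ by at most $h$, in a way that may depend on $v$. Then the measure of $\{v:v+\Gamma\text{ meets }\tilde E\}$ changes by a factor $1+O(h/\eta)$.

Indeed, by Brouwer's theorem the moved $\tilde E$ contains $Y+\bar B(0,c\eta-h)$. The set of $v$ therefore lies between $Y-\Gamma+\bar B(0,c\eta-2h)$ and $Y-\Gamma+\bar B(0,c\eta+2h)$, and Proposition 3 applies.

**Lemma 4.** (a) *For compact $F\subset B(0,R)$, $\ p_0(F)=\int|F-\Gamma|\,Q(d\Gamma)+O(q^2)$.*

(b) *For thick $E$, with $l=\operatorname{diam}\Gamma+\sup_{\tilde E}|v|$,*
$$\bar Q(E)=\int|\tilde E-\Gamma|\,\big(1+O(r^2l^3/\eta)\big)\,Q(d\Gamma).$$
*This remains true if $Q$ is restricted to a range of diameters.*

(c) *For compact $E\subset B(x,Rr)$, $\ p_f(E)\le C(q+n^{-20})$. If $\eta=1$ and $E$ is thick, then*
$$p_f(E)=\bar Q(E)+O(r^2Lq+q^2+n^{-20}).$$

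*Proof.* By stationarity, the integral in (a) is the expectation of

$$\int\frac{1\{Z\text{ meets }B(y,1)\}\;1\{Z\cap B(y,5)\text{ meets }F\}}{|(Z\cap B(y,5))+B(0,1)|}\,dy .$$

This variable is bounded. It equals $1\{Z\text{ meets }F\}$ if $Z\cap B(0,R+10)$ has diameter at most $4$. Cover $B(0,R+10)$ by finitely many sets of diameter at most $1$. If the diameter exceeds $4$, then $Z$ meets two of these sets at distance greater than $2$. By independence this has probability $O(q^2)$, proving (a).

For (b), substitute $x'=T_xv$, so that $r^{-d}f(x')dx'=g(v)dv$. Apply Lemma 2(b), and remove $O_v$ by the invariance of $Q$. For the relevant $v$ we have $g(v)=1+O(r^2l^2)$, and the map $g(v)^{-1/d}\Phi_\beta$ moves the points of $\Gamma$ by $O(r^2l^3)$. Since $l\ge c\eta$, (b) follows from (∗).

Lemmas 1(c) and 3(a) give $p_f(E)=p_0(E^*)+O(r^2Lq+n^{-20})$, where $p_0(E^*)\le Cq$ by covering. Now (c) follows from (a), (b), Lemma 2(c) and (∗). ∎

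We now divide $J$ into cells. In (A), let $J'$ be the outer or inner parallel set of $J$ at distance $Cr^2$. By Lemma 2(c) and Brouwer's theorem, the family of balls of probability $m/n$ centered in $J$ lies between the two families $\{\Sigma_x:x\in J'\}$. In (B), the families coincide with $J'=J$. It thus suffices to estimate, for either choice,

$$P'=\mathbb P\{Z_f^+\text{ and }Z_f^-\text{ miss their respective sets }J'\}.$$

Here the configuration is the sample, and the levels are $s$ and $t$.

For small $r$, the set $J'$ is a union of closed balls of radius $\eta r$. Group these balls according to a grid of closed cubes, of side comparable to $\eta r$, containing their centers. This writes $J'$ as a union of $O((\eta r)^{-d})$ thick *cells* $J_1,J_2,\dots$, each of diameter $O(\eta r)$.

Fix $C_4$ with $T_xB(0,6)\subset B(x,C_4r)$. Let $N_i$ be the union of the cells $J_j$, $j<i$, within distance $2C_4r$ of $J_i$. For a set $F$ put

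$$\chi_i(F)=1\{F\text{ meets }J_i\cup N_i\}-1\{F\text{ meets }N_i\}.$$

Then $\sum_i\chi_i(F)=0$ exactly when $F$ misses $J'$. Moreover,

$$\sum_i\chi_i(F)=1\{F\text{ meets }J'\}\qquad\text{if }\operatorname{diam}F\le2C_4r.\tag{3.7}$$

Let $\Lambda_*^\pm=\sum_i[p_f(J_i\cup N_i)-p_f(N_i)]$.

**Lemma 5.** $P'=\exp(-\Lambda_*^+-\Lambda_*^-)+O(\eta^{-2d}L^2\varepsilon)$.

*Proof.* We first compare binomial and Poisson sampling locally. Let $A,A'$ be disjoint sets of probability $O(K/n)$, with $A'$ possibly empty. Take $n'$ points from $\mu$ conditioned to avoid $A'$, where $|n'-n(1-\mu(A'))|\le C(KL)^{1/2}$.

The count in $A$ is binomial with mean $m'=n\mu(A)(1+u)$, where $u=O((KL)^{1/2}/n)$. Consider values $j$ with $|j-n\mu(A)|\le C(KL)^{1/2}$. By Stirling's formula, the ratio of the binomial probability of $j$ to the Poisson$(m')$ probability is

$$\exp O\big(((j-m')^2+j+1)/n\big).$$

Changing the Poisson mean to $n\mu(A)$ contributes the factor $\exp\{(j-n\mu(A))u+O(ju^2)\}$. Both factors are $1+O(\varepsilon)$, and the remaining $j$ have probability $O(n^{-20})$. Thus any event determined by the points in $A$ has its Poisson probability, up to a factor $1+O(\varepsilon)$ and a term $O(n^{-20})$. There are at most $n^4$ cells, so these last terms are negligible below.

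Let $W$ be the sum of the indicators $\chi_i=\chi_i(Z_f)$ over both signs, and let $q_i$ be the corresponding value of $q$. Each $\chi_i$ depends only on the points in a ball $A_i$ of radius $O(r)$. Call $j$ *near* $i$ if $A_j$ meets $A_i$. By (3.2),

$$\sum_iq_i\le C\eta^{-d}L,\qquad\sum_{j\text{ near }i}q_j\le C\eta^{-d}\varepsilon.\tag{3.8}$$

Up to negligible terms, $\mathbb E\chi_i\le Cq_i$ and $\mathbb E\chi_i\chi_j\le Cq_iq_j$ for $i\ne j$. It suffices to check the second bound under Poisson sampling. For equal signs, either $\chi_i\chi_j=0$, or the events that $Z_f$ meets $J_i$ and $J_j$ are independent. For opposite signs use Proposition 1(iii).

To construct $W_i$, draw two independent configurations in $A_i$, one unconditional and one conditioned on $\chi_i=1$. Complete each to $n$ points from a common i.i.d. sequence outside $A_i$. By (3.8), near pairs contribute $O(\eta^{-2d}L\varepsilon)$ to the bound of Proposition 2.

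We may discard the event that either count in $A_i$ differs from $n\mu(A_i)$ by more than $C(KL)^{1/2}$, since its probability times $\mathbb E\chi_i$ is $O(n^{-20})$. For $j$ not near $i$, the variable $\chi_j$ is a difference of two indicators, each monotone in the number of outside points. By the local comparison, its two versions differ with probability $O(\varepsilon q_j+n^{-20})$. These pairs contribute $O(\eta^{-2d}L^2\varepsilon)$.

Finally, $\mathbb EW=\Lambda_*^++\Lambda_*^-+O(\eta^{-d}L\varepsilon)$. ∎

*Proof of Theorem 1.* Take $\eta=1$, and first let $s,t$ be admissible. Sum Lemma 4(c) over the cells and use (3.7). This gives

$$\Lambda_*=\bar Q(J')+O\big((r^2L+\varepsilon)\Lambda+n^{-10}\big).$$

In (B), $\bar Q(J')=r^{-d}a=\Lambda$.

In (A), write a point within $O(r)$ of the boundary as $x=\bar x+z\mathbf n$, where $\mathbf n$ is the outer normal at $\bar x\in\partial J$. The signed distance of $T_xu$ from $\partial J$ is $z+r\varphi(\bar x)\,\mathbf n\cdot u+O(r^2)$. Apart from a layer of width $O(r^2)$, the set $T_x\Gamma$ therefore meets $J'$ exactly when $z\le r\varphi(\bar x)h_\Gamma(-\mathbf n)$, where $h_\Gamma$ is the support function. Hence

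$$\int f(x)\,1\{T_x\Gamma\text{ meets }J'\}\,dx=V+r\int_{\partial J}f^{1-1/d}\,h_\Gamma(-\mathbf n)+O(r^2).$$

By invariance, $\int h_\Gamma(\theta)\,Q(d\Gamma)=b$ for every unit vector $\theta$. Thus $\bar Q(J')=\Lambda(1+O(r^2))$. Lemma 5 now yields, in both settings,

$$P_f(s,t)=\exp\{-(\Lambda^+(s)+\Lambda^-(t))(1+O(\Delta))\}+O(L^2\varepsilon).\tag{3.9}$$

This proves the theorem for admissible levels.

By (3.1) and (3.9), $P_f(s_1,t_1)=1-O(L^2\varepsilon)$. Replacing $s$ by $\max(s,s_1)$ and $t$ by $\min(t,t_1)$ therefore changes both $P_f$ and its approximation by $O(L^2\varepsilon)$.

If then $\Lambda^-(t)>L$, the approximation is at most $1/n$. By continuity there is an admissible $t'>t$ with $\Lambda^-(t')=L$. Hence

$$P_f(s,t)\le P_f(s_1,t')\le n^{-1+O(\Delta)}+O(L^2\varepsilon)=O(L^2\varepsilon).$$

For the last equality, note that $\Delta L=O(1)$ if $K\le n^{1/2}$, while $\varepsilon\ge n^{-1/2}$ otherwise. The case $\Lambda^+(s)>L$ is treated in the same way. ∎

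For Theorem 2 we must show that large clumps are rare. Put $\lambda=\log(k/m)$ and $\pi_m=(m/k)^ke^{k-m}$. In the interpolation between the two systems of Lemma 3, let $M_F$ be the extreme count over the indices in $F$.

**Lemma 6.** *Let $k\ge L^2$. If $F,F'\subset B(0,R)$ are at distance at least $\sigma\ge0$, then, for every $\tau$,*

$$\mathbb E\exp\{\lambda(\tfrac12M_F+\tfrac12M_{F'}-k)\}\le CL^{2d}\,\pi_m\,e^{-c\sigma k\lambda^2}.$$

*Also $\pi_m\le CL^{1/2}\,\mathbb P(0\in Z)\le CL^{1/2}q$.*

*Proof.* Divide each set into $O(L^d)$ pieces of diameter at most $1/L$, and consider one pair of pieces. Fix an index in each, and let $\chi$ be the average of the indicators of their two windows.

The windows of each piece agree outside a set $A$ with $\nu(A)\le Cm/L$. Hence, for these pieces,

$$\Big|\tfrac12M_F+\tfrac12M_{F'}-m-\int_{A^c}\chi\,d(\Pi-\nu)\Big|\le R_A,$$

where $R_A$ is the largest absolute deviation of a window count within $A$. Condition on $\Pi(A)$ and apply Proposition 4. Since $|\lambda|\le1$ and $\lambda^2\nu(A)\le C$,

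$$\mathbb Ee^{|\lambda|R_A}\le C\,\mathbb E\exp\{2\lambda^2\Pi(A)+|\lambda|\,|\Pi(A)-\nu(A)|\}\le C.$$

The variable $R_A$ is independent of the points outside $A$. The pair therefore contributes at most

$$C\exp\Big\{\lambda(m-k)+\int(e^{\lambda\chi}-1-\lambda\chi)\,d\nu\Big\}=C\pi_m\exp\{-D(e^{\lambda/2}-1)^2\},$$

where $D\ge cm\sigma$ is the defect of the two indices. Summing over pairs proves the first bound.

By Stirling's formula, $\pi_m$ is at most $C\sqrt k$ times the Poisson$(m)$ probability of $k$. The probabilities of the integers within $(k/L)^{1/2}$ of $k$ are comparable, which gives the second bound. ∎

*Proof of Theorem 2.* Take $\eta=L^{-1/3}$ and admissible levels. Both $r$ and $q$ are now bounded by negative powers of $n$. Since $-\log\pi_m\le k\lambda^2$, Lemma 6 gives $k\lambda^2\ge cL$.

Call a quantity *negligible* if it is $O(qL^{-j})$ for every fixed $j$. Lemma 6, Markov's inequality and a covering of $B(0,5)$ show that

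$$Q\{\operatorname{diam}\Gamma>\eta^2\}\le qL^Ce^{-cL^{1/3}}\tag{3.10}$$

is negligible. So is $q^2/r^2$, because $q\le CLr^d$ and $d\ge3$.

Split the cells forming $N_i$ into those within distance $\eta r$ of $J_i$, with union $N_i'$, and the others, with union $F_i$. Then $\chi_i=\chi_i'-\chi_i''$, where

$$\chi_i'=1\{\text{meets }J_i,\text{ misses }N_i'\},\qquad\chi_i''=1\{\text{meets }J_i\text{ and }F_i,\text{ misses }N_i'\}.$$

These are signed sums of hitting indicators. Extend $p_f$ and $\bar Q$ to them by linearity. We use coordinates centered at a point $x_i\in J_i$.

(i) *The terms $\chi_i''$.* The four sets involved are

$$J_i\cup N_i',\qquad N_i',\qquad J_i\cup N_i'\cup F_i,\qquad N_i'\cup F_i,$$

with signs $+,-,-,+$. Apply Lemma 1(a) to each. The four integrands cancel unless $M_{J_i^*}$ and $M_{F_i^*}$ are both at least $k-1$ (sign $+$), or both at most $k-1$ (sign $-$). On that event the weight

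$$w=\min\big(1,\exp\{\lambda(\tfrac12M_{J_i^*}+\tfrac12M_{F_i^*}-k+1)\}\big)$$

equals $1$. By Lemmas 3(a) and 1(b), the derivative in $\tau$ is $O(r^2L\,\mathbb Ew+n^{-20})$. The sets $J_i^*$ and $F_i^*$ are at least $c\eta$ apart, so $\mathbb Ew$ is negligible by Lemma 6.

Now use Lemma 4(a) in the flat model. Clumps of diameter at most $\eta^2$ contribute neither there nor to $\bar Q(\chi''_i)$. For each remaining clump, the two contributions differ by $O(r^2/\eta)$, by Lemma 4(b) and (∗). By (3.10),

$$p_f(\chi_i'')=\bar Q(\chi_i'')+O(r^2\eta^{d+1}q+n^{-20}).\tag{3.11}$$

(ii) *The terms $\chi_i'$.* Let $E$ be $J_i\cup N_i'$ or $N_i'$. Lemmas 1(a) and 3(b) give

$$p_0(\Theta_1E^*)\le p_f(E)\le p_0(\Theta_2E^*).$$

Put $\Theta=I+r^2(G-H/d)$. By Lemma 2(c), $\Theta^{-1}\Theta_jy(v)=v+O(r^2\eta^2)$ on $\tilde E$, for $j=1,2$. If $\operatorname{diam}\Gamma\le\eta^2$, then $\Theta^{-1}$ also moves the points of $\Gamma$ by $O(r^2\eta^2)$. For such clumps (∗) gives

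$$|\Theta_jE^*-\Gamma|=\det\Theta\;|\tilde E-\Gamma|\,(1+O(r^2\eta)),\qquad|\tilde E-\Gamma|=|\tilde E|(1+O(\eta)).$$

For the other clumps the first relation holds with relative error $O(r^2/\eta)$, and (3.10) applies. Also $|\tilde E|=r^{-d}\mu(E)(1+O(r^2))=O(\eta^d)$, and

$$\det\Theta=1+r^2\kappa(x_i)+O(r^4),\qquad\kappa=\frac{2(d-1)}{d(d+2)}\operatorname{tr}H.$$

Parts (a) and (b) of Lemma 4 now yield

$$p_f(E)=\bar Q(E)+r^{2-d}a\,\kappa(x_i)\,\mu(E)+O(r^2\eta^{d+1}q).\tag{3.12}$$

(iii) *Summation.* The sets $J_i\setminus N_i'$ partition the torus, and $\kappa$ is Lipschitz. Sum (3.11) and (3.12) over the $O((\eta r)^{-d})$ cells and use (3.7). We obtain

$$\Lambda_*=\Lambda\Big(1+r^2\int\kappa\,d\mu+O(r^2\eta)\Big)+O(n^{-10}).$$

Integration by parts in (3.4) gives

$$\int\operatorname{tr}H\,d\mu=-\frac{d-2}{4d}\int|\nabla f|^2f^{-1-2/d},$$

so $\int\kappa\,d\mu=-I(f)$. For both signs, $r^2=(k/\omega n)^{2/d}(1+O(L^{-1/2}))$. Since $d\ge3$, the error in Lemma 5 is smaller than $(k/n)^{2/d}$ by a power of $n$. Applying that lemma to $f$ and to the uniform density gives (2.4) for admissible levels.

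The reduction at the end of the proof of Theorem 1 changes $P_f$ and $P_1$ by $O(L^2\varepsilon)$, and $P_1\log(1/P_1)$ by $O(L^3\varepsilon)$. Thus (2.4) holds at all levels. Finally, $p\log(1/p)$ has maximum $e^{-1}$, and this is approached at levels with $\Lambda^++\Lambda^-=1$. ∎

*Proof of Theorem 3.* Let $F$ be $\xi$ or $\xi\bar h(\Gamma)$, and let $N$ be the number of points of the flat model in $B(0,6)$. For $m\le t_1$,

$$\Big|m\frac d{dm}\mathbb EF\Big|=|\mathbb E\,F(N-\mathbb EN)|\le C(KL)^{1/2}q+n^{-20}.$$

Hence $\exp(-\Lambda^\pm)$ is Lipschitz in $\log m$, with constant $C(KL)^{1/2}$, on $[s_1,k]$ and $[k,t_1]$ respectively. Also $\Lambda^\pm(k)\ge cn/k\ge L$. By Theorem 1 and (3.1), each of $\log\inf_JU_n$ and $\log\sup_JU_n$ falls in any given interval of length $u$ with probability at most

$$C\{u(KL)^{1/2}+\Delta\}.\tag{3.13}$$

With probability $1-O(\Delta)$, all balls $B=B_n(x)$, $x\in J$, have radius $O((K/n)^{1/d})$ and the bounds on $\tilde f$ hold. Put $\psi=\tilde f-f$. By the symmetry of $B$,

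$$f(x)\int_B\tilde f-\tilde f(x)\int_Bf=f(x)\int_B(\psi-\psi(x))-\psi(x)\int_B(f-f(x))=O\big(\zeta(K/n)^{2/d}|B|\big).$$

Thus $kf/\hat f_n=U_n(1+O(\zeta(K/n)^{2/d}))$ uniformly on $J$. By (3.13), Theorem 1 holds with $kf/\hat f_n$ in place of $U_n$ and $\Delta'$ in place of $\Delta$. This contains (2.6).

With probability $1-O(1/n)$, we have $\hat\Lambda^\pm(m)=\Lambda^\pm(m)(1+O(u))$ for all $m\le t_1$, where

$$u=(L/n)^{1/2}+(K/n)^{1/d}(L/n)^{2/(d+4)}\le C\{\Delta+(L/n)^{1/2}\}.$$

On the same event, $\hat\Lambda^-(m)\le C/n$ for $m\ge t_1$. Each of $\hat s,\hat t$ then lies between two nonrandom levels, defined in the same way from $\Lambda^\pm$ with $\gamma(1-Cu)$ and $\gamma(1+Cu)$ in place of $\gamma$. By continuity, $\Lambda^\pm$ takes exactly these values there. Applying the result just proved at these levels gives (2.7). ∎

*Remark 1.* The perimeter term cannot be omitted. Let $L^2\le k\le n^{1-c}$ and let $m$ be admissible. Since $\bar h(\Gamma)\ge c|\Gamma|$, we have $b\ge c\,\mathbb P(0\in Z)$. Lemma 6 with $\sigma=0$ gives $a\le CL^{2d+1}\mathbb P(0\in Z)$. In (A), at levels where $\Lambda^++\Lambda^-\asymp1$, dropping $S$ from (2.3) therefore causes an error of order $(k/n)^{1/d}$, up to logarithms.

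*Remark 2.* In the metric $f^{2/d}|dx|^2$, the numbers $V$ and $S$ are the volume and perimeter of $J$. On the torus, $2(d+2)I(f)$ is the total scalar curvature. This vanishes for $d=2$, and we do not claim that Theorem 1 is sharp in that case. We also have no closed form for $a^\pm$ and $b^\pm$. They can be tabulated from (2.2), and in (B) one may simply simulate uniform samples.

*Remark 3.* Let $k$ be of order $n^\vartheta$, $0<\vartheta<1$. The band (2.7) has relative width $O_p((L/k)^{1/2})$. For the estimate (1.1), its coverage error is polynomially small when $\vartheta<4/(d+4)$. If $f$ has Hölder smoothness $\beta>2$ near $J_\delta$, a kernel pilot of sufficiently high order has $\zeta=O((L/n)^{(\beta-2)/(2\beta+d)})$. The range then extends to $\vartheta<2\beta/(2\beta+d)$, whose endpoint corresponds to the minimax rate of estimation.

## IV. Hazard Rate Estimation

Let $\bar F(x)=\mathbb P(X_1>x)$, with the inequality taken coordinatewise, and let $\bar F_n$ be its empirical version. The multivariate hazard rate of Basu (1971) and its estimate are

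$$h(x)=f(x)/\bar F(x),\qquad h_n(x)=\hat f_n(x)/\bar F_n(x).\tag{4.1}$$

**Theorem 4.** *Assume the hypotheses of Theorem 3 in setting (A), and let $\inf_J\bar F\ge c>0$. Then (2.6) and (2.7) hold with $h,h_n$ in place of $f,\hat f_n$, with error $O(\Delta'+L(K/n)^{1/2})$ in both.*

*Proof.* By Proposition 4, $\sup|\bar F_n-\bar F|\le C(L/n)^{1/2}$ with probability at least $1-1/n$. Combining this with the proof of Theorem 3, we have, with probability $1-O(\Delta)$,

$$kh/h_n=U_n\big\{1+O\big(\zeta(K/n)^{2/d}+(L/n)^{1/2}\big)\big\}$$

uniformly on $J$. By (3.13), Theorem 1 holds for $kh/h_n$ with the stated error. The random levels $\hat s,\hat t$ are handled as before. ∎

For $d\ge4$ the additional term is $O(\Delta)$, so estimating $\bar F$ does not change the order of the error bound.
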